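# Asymptotically Lossless State Estimation under Causal Attacks with Minimal Data Authentication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intermittent authentication of sensor data is known to keep the estimation error bounded under stealthy attacks. We ask how many measurements must be authenticated for undetected attacks to cause asymptotically no loss. We consider observable linear plants with an invertible state matrix and i.i.d. sub-Gaussian (e.g., bounded) noise of known covariance. The attacker controls all sensors and knows the authentication times and the current state, but not the future noise. We show that later authenticated samples allow the controller to measure the true time-averaged squared error of any estimator. For noise with smooth densities, we then determine how many authenticated samples are needed to hold this error at its attack-free level as the horizon $T$ grows. If all eigenvalues lie outside the unit circle, the number is the state dimension. If the smallest eigenvalue modulus is one, it must grow faster than $T^{(4m-2)/(4m-1)}$, and any such growth suffices; here $m$ is the size of the largest Jordan block on the unit circle. If there are stable eigenvalues, it is $(2h+o(1))T/\log T$, where $h=\sum_{|\lambda|<1}\log(1/|\lambda|)$.

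**Key words:** Security of control systems; Attack-resilient state estimation; Intermittent authentication; Fundamental limits.

## 1 Introduction

An attacker with access to the network of a control system can replace the measurements that reach the controller. Resilient state estimators (RSEs) correct such data when fewer than half of the sensors are affected [4,13]. If all sensors are affected, the estimation error of an unstable plant can be made arbitrarily large without alerting the intrusion detector (ID) [12]. Message authentication prevents this, but embedded platforms often cannot afford it for every sample.

This has motivated *intermittent* authentication. Jovanov and Pajic [6] showed that it bounds the error of a Kalman filter under stealthy attacks. Khazraei and Pajic [7], whose work is our starting point, obtained such a guarantee for the $l_0$-based RSE with bounded noise. In both works, the error that the attacker can induce grows as authentication becomes rarer, and scheduling methods have been built around this trade-off [9]. However, these results concern particular residual and consistency checks. They leave open whether the loss comes from the missing authentication or from the ID.

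Stronger guarantees are known when the defender has other resources. Mishra et al. [11] detect causal attacks that raise the average error of a Kalman filter, provided that enough sensors are honest at all times. Permanently trusted sensors are also used in [10]. Dynamic watermarking [16] forces undetected distortion to have zero power by adding a secret excitation to the control input. Without such resources, attacks that are stealthy from every ID can degrade performance [2,8]. We know of no earlier no-loss guarantee for publicly scheduled intermittent authentication, and of no bounds on how much authentication it requires.

In this work, we show that the loss in average error can be removed, and we find the cost of removing it. Call an authenticated scalar sample a *tag*. Consider an observable plant with $n$ states, an invertible state matrix, and i.i.d. sub-Gaussian noise with known covariances and smooth densities. Let $\underline\lambda$ be the *smallest* modulus of its eigenvalues. Against causal attackers, our main result (Theorem 2) gives the following costs as the horizon $T$ tends to infinity.

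| Plant | Necessary and sufficient number of tags |
|---|---|
| $\underline\lambda>1$ | $n$ |
| $\underline\lambda=1$, largest unit-circle Jordan block of size $m$ | any growth faster than $T^{(4m-2)/(4m-1)}$ |
| $\underline\lambda<1$, with $h=\sum_{\lvert\lambda\rvert<1}\log(1/\lvert\lambda\rvert)$ | $(2h+o(1))\,T/\log T$ |

Thus, a vanishing fraction of the data suffices for every such plant. Moreover, the cost is set by the stable and marginal modes, whereas unbounded errors are usually associated with the unstable ones. The reason is that a tag is used to check the data that *preceded* it, and stable modes forget their past.

Our setting differs from [7] in three ways. The noise is random, the attacker cannot foresee it, and we control the time-averaged error rather than its peak. Hence, our guarantees complement the peak bounds of [6,7].

Several of our tools are borrowed. Comparing an estimate with an independently perturbed target is the idea of hold-out validation (see, e.g., [3]), and martingale arguments related to ours appear in [16]. Our policy for stable modes is variance-based triggering [18] run backward in time. We analyze it by a determinant count of the kind used for data-rate theorems [17] and linear bandits [1]. The use of random signs in a lower bound is due to Ingster (see [5]).

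Section 2 states the problem. Section 3 shows how to measure the true error under attack. Section 4 determines the minimal number of tags, Section 5 applies the results to two examples, and Section 6 concludes.

**Notation.** The Euclidean norm of a vector or of a finite sequence, and the induced matrix norm, are written $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_F$. For $Q\succ0$, we put $\langle a,b\rangle_Q=a^\top Qb$, with norm $\|\cdot\|_Q$. Convolution is $*$, logarithms are natural, and eigenvalues are counted with algebraic multiplicity. Constants $c>0$ and $\rho\in(0,1)$ may change from line to line and never depend on $T$. The Hellinger distance $d_H$ is the $L^2$ distance between square roots of densities. It dominates the total variation distance $d_{TV}$, and $d_H^2$ is subadditive over products. By Young's inequality, a block matrix $\Xi$ satisfies

$$\|\Xi_{ts}\|\le\alpha_{s-t}\ \text{ for all } t,s\quad\Longrightarrow\quad\|\Xi\|\le\sum\nolimits_k\alpha_k. \tag{1}$$

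## 2 Problem Description

### 2.1 System and Attack Model

**Plant Model.** For $t\ge0$, let

$$x(t)=Ax(t-1)+Bu(t-1)+v(t),\qquad y(t)=Cx(t)+w(t), \tag{2}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and all signals vanish at negative times. The rows of $C$ are $C_i$, $i\in\mathcal S=\{1,\dots,p\}$. Throughout, $(A,C)$ is observable and $A$ is invertible. The latter holds for every sampled linear differential equation.

The noises $v$ and $w$ are independent i.i.d. sequences with zero mean and known covariances. We write $\omega(t)=(v(t),w(t))$ and assume that $\mathbb E e^{g^\top\omega(t)}\le e^{\sigma^2\|g\|^2/2}$ for some $\sigma$ and all $g$. This covers bounded and Gaussian noise. The next property is needed only for lower bounds.

**Definition 1.** A random vector is *regular* if it has a density $f$ such that $f^{1/4}$ is twice continuously differentiable and $\mathbb E\big[\|\nabla\log f\|^4+\|\nabla^2\log f\|^2\big]<\infty$.

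Nondegenerate Gaussian vectors are regular. So is bounded noise with density proportional to $\max(\delta^2-\|v\|^2,0)^9$.

**Attack Model.** The controller receives $y^c(t)=y(t)+a(t)$. An *authentication policy* is a set $\mu\subseteq\mathcal S\times\{0,1,\dots\}$ of tags, fixed in advance. An *attack* is any process $a$ such that

1. $a_i(t)=0$ whenever $(i,t)\in\mu$;
2. $a(t)$ is measurable with respect to the $\sigma$-field $\mathcal G_t$ generated by $\omega(0),\dots,\omega(t)$ and the attacker's private randomness, which is independent of the noise.

Hence, the attacker may use the whole design, the policy, and the current and past states.

**Controller and Estimator.** The input $u(t)$ and the estimate $\hat x(t)$ are arbitrary measurable functions of $y^c(0),\dots,y^c(t)$. Examples of estimators are the Kalman filter and the $l_0$-based RSE of [7] propagated to the current time. With $\Delta x=\hat x-x$ and a weight $Q\succ0$, the average error is

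$$J_T=\frac1T\sum_{t=0}^{T-1}\|\Delta x(t)\|_Q^2 .$$

A number $J_0$ is a *nominal level* if, without attack, $\mathbb P(J_T>J_0+\eta)\to0$ for every $\eta>0$.

The input response $x^u(t)=\sum_{s<t}A^{t-1-s}Bu(s)$ is a known function of earlier received data. Subtract $x^u$ from $x$ and $\hat x$, and $Cx^u$ from $y$ and $y^c$. This transformation of the data is causal, causally invertible and the same under every attack, and it leaves $a$ and $\Delta x$ unchanged. We therefore set $u=0$; all results then hold in closed loop.

**Intrusion Detector.** An ID is any measurable function $\mathcal D$ of the received data with values in $\{0,1\}$, where $1$ denotes an alarm.

### 2.2 Problem Formulation

We write $\mathbb P_a$ for probability under the attack $a$, and $\mathbb P_0$ when there is none.

**Definition 2.** A sequence of policies $(\mu_T)$ *protects* an estimator with weight $Q$ if, for every nominal level $J_0$ and every $\eta>0$, there are IDs $\mathcal D_T$ such that

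$$\mathbb P_0(\mathcal D_T=1)\to0,\qquad\sup_a\,\mathbb P_a\big(\mathcal D_T=0,\ J_T>J_0+\eta\big)\to0 .$$

The supremum is over all attacks allowed by $\mu_T$. The sequence is *lossless* if it protects every estimator with every weight.

Authenticating every sample is trivially lossless. We consider two problems.

*Problem 1:* Can the controller determine $J_T$ when most of its data may be forged?

*Problem 2:* How small can $|\mu_T|$ be for a lossless sequence?

## 3 Measuring the Estimation Error under Attack

The basic object is an estimate of the state built from *later* authenticated data.

**Definition 3.** A *reference* for $x(t)$ is a linear function $z(t)$ of finitely many authenticated samples such that

$$\xi(t):=z(t)-x(t)=\sum_{s>t}\Xi_{ts}\,\omega(s)$$

for deterministic matrices $\Xi_{ts}$.

A reference exists whenever the rows $C_iA^{\tau-t}$, with $(i,\tau)\in\mu$ and $\tau>t$, have rank $n$. It may be very inaccurate. What matters is that its error is independent of everything the attacker knows at time $t$.

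**Proposition 1.** *Suppose that $x(t)$ has a reference. If an attack leaves the law of $y^c$ unchanged, then it leaves the joint law of $(x(t),y^c(0),\dots,y^c(t))$ unchanged.*

**Proof.** Let $Y=(y^c(0),\dots,y^c(t))$. Since $\xi(t)$ is independent of $\mathcal G_t$, the characteristic functions satisfy

$$\varphi_{z(t),Y}(\alpha,\beta)=\varphi_{\xi(t)}(\alpha)\,\varphi_{x(t),Y}(\alpha,\beta).$$

The left side is determined by the law of $y^c$. The function $\varphi_{\xi(t)}$ does not depend on the attack. It is analytic and equals one at the origin, so it is nonzero on a dense set. By continuity, $\varphi_{x(t),Y}$ is determined. ∎

**Example 1.** Causality is essential here. Let $A=C=1$, $w=0$, $v(t)\sim\mathcal N(0,1)$ and $\hat x=y^c$, with a tag every $L$ steps. An attacker who knew the future could join consecutive authenticated values by independent Gaussian bridges. This preserves the law of $y^c$ and causes an average mean-square error of $(L^2-1)/(3L)$. By Proposition 1, a causal attacker who preserves the law of $y^c$ causes no error.

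We now treat all attacks, including those that change the law of the data. Fix references $z(0),\dots,z(T-1)$, let $\Xi=[\Xi_{ts}]$, and let $\Pi$ be any $n\times n$ matrix. The quantity

$$R=\sum_{t<T}\big(\|\xi(t)\|_Q^2-\|\Pi z(t)\|_Q^2\big)=\omega^\top\Lambda\,\omega \tag{3}$$

is a quadratic form in the stacked noise, with a symmetric matrix $\Lambda$. It does not depend on the attack, and its mean follows from the noise covariances. Hence, the controller can compute

$$\hat J_T=\frac1T\Big[\sum_{t<T}\big(\|\hat x(t)-z(t)\|_Q^2-\|\Pi z(t)\|_Q^2\big)-\mathbb ER\Big]. \tag{4}$$

We take $\Pi=0$ except for sparsely authenticated stable modes, where it removes the dominant fluctuation.

**Theorem 1.** *Let $\varepsilon_T=\|\Xi\|/\sqrt T+\|\Lambda\|_F/T$. For every estimator, every attack and every $\ell\ge2$, with probability at least $1-3e^{-\ell}$,*

$$|\hat J_T-J_T|\le c\,\ell^{3/2}\,\varepsilon_T\,(1+J_T),$$

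*where $c$ depends only on $n$, $p$, $\sigma$ and $Q$.*

The proof uses a weak form of the Hanson–Wright inequality.

**Lemma 1.** *Let $\zeta=(\zeta_1,\dots,\zeta_k)$ consist of independent centered sub-Gaussian vectors, with bounded dimensions and sub-Gaussian constants. For symmetric $\Lambda$ and $q\ge2$,*

$$\|\zeta^\top\Lambda\zeta-\mathbb E\,\zeta^\top\Lambda\zeta\|_{L^q}\le c\,q^{3/2}\|\Lambda\|_F,$$

*where $c$ depends only on these bounds.*

**Proof.** The centered form is the sum of the martingale differences

$$U_s=\zeta_s^\top\Lambda_{ss}\zeta_s-\mathbb E\,\zeta_s^\top\Lambda_{ss}\zeta_s+2\zeta_s^\top\sum_{r<s}\Lambda_{sr}\zeta_r .$$

The $L^q$ norm of a sub-Gaussian variable is at most $c\sqrt q$ times its constant. Hence, $\|U_s\|_{L^q}^2\le cq^2\sum_{r\le s}\|\Lambda_{sr}\|_F^2$. The claim follows from the inequality $\|\sum_sU_s\|_{L^q}^2\le(q-1)\sum_s\|U_s\|_{L^q}^2$, which holds for all martingale differences and $q\ge2$ [15]. ∎

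**Proof of Theorem 1.** Since $\hat x-z=\Delta x-\xi$,

$$T(\hat J_T-J_T)=(R-\mathbb ER)-2\sum_sg(s)^\top\omega(s),\qquad g(s)=\sum_{t<\min(s,T)}\Xi_{ts}^\top Q\,\Delta x(t).$$

Lemma 1 with $q=\ell$ and Markov's inequality give $|R-\mathbb ER|\le c\,\ell^{3/2}\|\Lambda\|_F$, except with probability $e^{-\ell}$.

By causality, $g(s)$ is $\mathcal G_{s-1}$-measurable. Successive conditioning therefore gives, for every real $\kappa$,

$$\mathbb E\exp\Big(\kappa\sum_sg(s)^\top\omega(s)-\frac{\kappa^2\sigma^2}2\sum_s\|g(s)\|^2\Big)\le1 .$$

Also, $\sum_s\|g(s)\|^2\le\|\Xi\|^2\|Q\|\,TJ_T$. We may assume $\Xi\ne0$. Markov's inequality with $\kappa=\pm\sqrt{\ell/T}/\|\Xi\|$ yields

$$\Big|\sum_sg(s)^\top\omega(s)\Big|\le c\,\|\Xi\|\sqrt{\ell T}\,(1+J_T),$$

except with probability $2e^{-\ell}$. Combining the two bounds proves the theorem. ∎

**Corollary 1.** *Suppose that, for every $Q$, the policies $\mu_T$ admit references and a matrix $\Pi$ with $\varepsilon_T\to0$. Then $(\mu_T)$ is lossless.*

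**Proof.** Raise an alarm if $\hat J_T>J_0+\eta/2$. Let $\ell\to\infty$ so slowly that $\kappa=c\,\ell^{3/2}\varepsilon_T\to0$. With probability tending to one, uniformly over attacks, $\hat J_T\le J_T+\kappa(1+J_T)$ and $J_T\le(\hat J_T+\kappa)/(1-\kappa)$. These inequalities give the two requirements of Definition 2. ∎

For the periodic policies of [7], the error can be monitored online.

**Corollary 2.** *Let the sensors in $\mathcal F\subseteq\mathcal S$, with output matrix $C_{\mathcal F}$, be authenticated every $L$ steps, and let $(A^L,C_{\mathcal F})$ be observable. Then there are statistics $\hat J_T$, available by time $T+nL$, with the following property. Under every attack and for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$|\hat J_T-J_T|\le c\,(1+J_T)\frac{\log^{3/2}(3T/\alpha)}{\sqrt T}\qquad\text{for all }T\ge1 .$$

*Here $c$ may depend on the plant, the noise, $Q$ and $L$.*

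**Proof.** Compute $z(t)$ by least squares from the next $n$ authentication times, and take $\Pi=0$. Then $\Xi$ is banded with bounded entries, so $\varepsilon_T\le c/\sqrt T$. Apply Theorem 1 with $\ell=2\log(3T/\alpha)$ and sum the failure probabilities over $T$. ∎

**Remark 1.** Proposition 1 has a distribution-free counterpart. Let $\omega(t)$ range over a compact convex set. Consider a deterministic causal attack that, for every noise sequence, delivers data which could have occurred without attack. Let $X(t)$ be the set of states consistent with $y^c(0),\dots,y^c(t)$, and let $Z$ be the set of possible values of $\xi(t)$. Varying the future noise gives $x(t)+Z\subseteq X(t)+Z$. Comparing support functions, as in Rådström's cancellation law [14], gives $x(t)\in X(t)$. Thus, the attack-free set-valued estimate remains valid whenever $x(t)$ has a reference.

## 4 Estimation with Minimal Authentication

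We now solve Problem 2. Let $\mathcal X$ be the invariant subspace of $A$ for the eigenvalues with $|\lambda|<1$. Let $A_s$ and $\bar C_i$ be the restrictions of $A$ and $C_i$ to $\mathcal X$, and put $h=-\log|\det A_s|$.

Our lower bounds already hold for linear batch estimators. A *window estimator* has the form

$$\hat x(t)=(H*y^c)(t)=\sum_{l=0}^{N-1}H_l\,y^c(t-l),\qquad\sum_{l=0}^{N-1}H_lCA^{-l}=I .$$

The second condition makes it exact on noise-free trajectories. We call $(H,Q)$ *nondegenerate* if the pair $(A_s,\Gamma|_{\mathcal X})$ is observable, where $\Gamma=\sum_lH_l^\top QA^l$.

For $N\ge n$, the least-squares estimator with its natural weight is

$$Q=\sum_l(CA^{-l})^\top CA^{-l},\qquad H_l=Q^{-1}(CA^{-l})^\top .$$

It has $\Gamma=NC$, so it is nondegenerate. Degeneracy is the vanishing of a polynomial in $(H,Q)$. Hence, for each $N\ge n$, almost every pair $(H,Q)$ is nondegenerate.

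**Theorem 2.** *Consider the model of Section 2, with regular $v(t)$ and $w(t)$. Let $\underline\lambda$ be the smallest modulus of an eigenvalue of $A$. Call a budget $(M_T)$ sufficient if some lossless sequence satisfies $|\mu_T|\le M_T$ for all large $T$.*

*a) If $\underline\lambda>1$, a budget is sufficient if and only if $M_T\ge n$ for all large $T$.*

*b) If $\underline\lambda=1$, let $m$ be the size of the largest Jordan block with an eigenvalue of modulus one. A budget is sufficient if and only if*

$$M_T\big/T^{(4m-2)/(4m-1)}\to\infty .$$

*c) If $\underline\lambda<1$, some budget $M_T=(2h+o(1))\,T/\log T$ is sufficient, and no budget with $\liminf M_T\log T/T<2h$ is.*

*Sufficiency does not require regularity, and uses no sample after time $T+2n$. With the budgets excluded in a) and b), no window estimator is protected. With those excluded in c), no nondegenerate pair $(H,Q)$ is protected.*

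### 4.1 Lossless Authentication Policies

Fix $n$ linearly independent rows $C_iA^k$, $0\le k<n$, of the observability matrix. A *burst at $\tau$* consists of the corresponding $n$ tags $(i,\tau+k)$. Solving the resulting equations gives $x(\tau)+\zeta_\tau$, where $\zeta_\tau$ is a fixed linear function of $\omega(\tau),\dots,\omega(\tau+n-1)$. For every $t<\tau$, we obtain the reference

$$z^\tau(t)=A^{t-\tau}\big(x(\tau)+\zeta_\tau\big)=x(t)+\sum_{s=t+1}^{\tau}A^{t-s}v(s)+A^{t-\tau}\zeta_\tau . \tag{5}$$

The information that the tags of a policy $\nu$ carry about the stable part of $x(t)$ is described by

$$G_t=\sum_{(i,\tau)\in\nu,\ \tau\ge t}(\bar C_iA_s^{\tau-t})^\top\bar C_iA_s^{\tau-t}=A_s^\top G_{t+1}A_s+\sum_{i:(i,t)\in\nu}\bar C_i^\top\bar C_i . \tag{6}$$

Since $A_s$ is stable, $G_t\preceq cI$ for all policies and all $t$.

**Lemma 2.** *Let $\mathcal X\neq\{0\}$ and $0<\gamma<1$. There is a policy $\nu$, with all tags before time $T+n$, such that*

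$$|\nu|\le n+\frac{2hT+c}{\log(1/\gamma)},\qquad\|G_t^{-1}\|\le\frac c\gamma\quad(0\le t\le T),$$

*where $c$ does not depend on $\gamma$.*

**Proof.** Start with a burst at $T$, so that $G_T$ is a fixed positive definite matrix. For $t=T-1,\dots,0$, set $G=A_s^\top G_{t+1}A_s$ and visit the sensors in turn. If $\bar C_iG^{-1}\bar C_i^\top>1/\gamma$, add the tag $(i,t)$ and replace $G$ by $G+\bar C_i^\top\bar C_i$. This brings the tested quantity below one, and later additions cannot increase it. Hence,

$$\bar C_iG_t^{-1}\bar C_i^\top\le1/\gamma\qquad(i\in\mathcal S,\ t<T).$$

By (6), $G_t\succeq(A_s^k)^\top G_{t+k}A_s^k$. For $t\le T-n$ and $k<n$, it follows that $\bar C_iA_s^kG_t^{-1}(\bar C_iA_s^k)^\top\le1/\gamma$. Summing over $i$ and $k$ and using observability gives $\|G_t^{-1}\|\le c/\gamma$. For $T-n<t\le T$, comparison with $G_T$ gives $\|G_t^{-1}\|\le c$.

Each time step multiplies $\det G$ by $e^{-2h}$. Each added tag multiplies it by $1+\bar C_iG^{-1}\bar C_i^\top>1/\gamma$. Thus,

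$$c\ge\det G_0\ge e^{-2hT}\gamma^{-(|\nu|-n)}\det G_T,$$

which bounds $|\nu|$. ∎

**Proof of Theorem 2 (sufficiency).** In each case, we verify the condition of Corollary 1.

*a)* Use one burst at $T$, the references (5), and $\Pi=0$. Since $A^{-1}$ is stable, $\|\Xi_{ts}\|\le c\rho^{s-t}$. Hence, $\|\Xi\|\le c$ by (1), and $\|\Lambda\|_F\le c\|\Xi\|\|\Xi\|_F\le c\sqrt T$. Thus, $\varepsilon_T\le c/\sqrt T$.

*b)* We may assume $M_T\le T$. Put $L=\lceil2nT/M_T\rceil$, so that $L^{4m-1}=o(T)$. Use bursts at $T$ and at the positive multiples of $L$ below $T$. For large $T$, these contain at most $M_T$ tags. Define $z(t)$ by (5) from the first burst starting after $t$, and take $\Pi=0$.

We have $\|A^{-k}\|\le c(1+k)^{m-1}$ for $k\ge0$. So $\|\Xi_{ts}\|\le cL^{m-1}$, and $\Xi_{ts}=0$ unless $0<s-t<L+n$. Therefore,

$$\|\Xi\|\le cL^m,\qquad\|\Xi\|_F\le c\sqrt T\,L^{m-1/2},\qquad\varepsilon_T\le c\,(L^{4m-1}/T)^{1/2}\to0 .$$

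*c)* Let $\Pi$ be the spectral projection onto $\mathcal X$, and put $L=\lceil\log^2T\rceil$ and $\gamma=e^{\sqrt{\log T}}/T$. Use the policy $\nu$ of Lemma 2, together with bursts at $T+n$ and at the positive multiples of $L$ below $T+n$. The total number of tags is at most $(2h+o(1))T/\log T$.

We first estimate the modes outside $\mathcal X$. For $t<T+n$, let $z'(t)=(I-\Pi)z^\tau(t)$, where $\tau$ is the first of these burst times after $t$. Write $z'=(I-\Pi)x+\xi'$. Since $\|(I-\Pi)A^{-k}\|\le c(1+k)^{n-1}$, the coefficient of $\omega(s)$ in $\xi'(t)$ has norm at most $cL^{n-1}$. It vanishes unless $0<s-t<L+n$. By (1), the map $\omega\mapsto\xi'$ has norm at most $cL^n$.

We next remove these modes from the samples in $\nu$. For $(i,\tau)\in\nu$ and $t<\tau$,

$$r_i(\tau):=y_i(\tau)-C_iz'(\tau)=\bar C_iA_s^{\tau-t}\Pi x(t)+\Big[\sum_{k=t+1}^\tau\bar C_iA_s^{\tau-k}\Pi v(k)+w_i(\tau)-C_i\xi'(\tau)\Big].$$

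The bracket involves only noise after time $t$. Its coefficient on $\omega(k)$ has norm at most $b_{k-\tau}$, where the sequence $b$ does not depend on $i,t,\tau$ and has sum at most $cL^n$. For $t<T$, with $G_{t+1}$ defined from $\nu$, let

$$z''(t)=\sum_{(i,\tau)\in\nu,\ \tau>t}A_s^{-1}G_{t+1}^{-1}(\bar C_iA_s^{\tau-t-1})^\top r_i(\tau)=\Pi x(t)+\xi''(t).$$

By (6), $\xi''(t)$ is the same linear combination of the brackets. Hence, $z=z'+z''$ is a reference, with $\xi=\xi'+\xi''$ and $\Pi z=z''$.

The vector $g=(\bar C_iA_s^{\tau-t-1})^\top$ satisfies $gg^\top\preceq G_{t+1}$ and $\|g\|\le c\rho^{\tau-t}$. By Lemma 2, the gain multiplying $r_i(\tau)$ has norm at most

$$c\min\big(\gamma^{-1/2},\ \gamma^{-1}\rho^{\tau-t}\big).$$

These bounds sum over $\tau>t$ to at most $c\gamma^{-1/2}\log T$. Convolving them with $b$ and using (1), the map $\omega\mapsto\xi''$ has norm at most $c\gamma^{-1/2}L^n\log T$.

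Finally, the large term $\|\xi''\|_Q^2$ cancels in (3):

$$R=\sum_{t<T}\Big(\|\xi'(t)\|_Q^2+2\langle\xi'(t)-\Pi x(t),\,\xi''(t)\rangle_Q-\|\Pi x(t)\|_Q^2\Big).$$

The map $\omega\mapsto\Pi x$ has bounded norm, so $\|\Lambda\|\le c\gamma^{-1/2}L^{2n}\log T$. Since $\Lambda$ has $O(T)$ rows, $\|\Lambda\|_F\le c\sqrt T\|\Lambda\|$. Therefore,

$$\varepsilon_T\le c\,(\gamma T)^{-1/2}\log^{4n+1}T\to0 .\qquad∎$$

### 4.2 Attacks on Policies with Fewer Tags

We need two lemmas. The first shows that a shift with a random sign is much harder to detect than a fixed shift.

**Lemma 3.** *Let $P_g$ be the law of $k$ stacked independent copies of a regular vector, shifted by a deterministic vector $g$. Then, with $c$ independent of $k$,*

$$d_H(P_0,P_g)\le c\|g\|,\qquad d_H\big(P_0,\tfrac12(P_g+P_{-g})\big)\le c\|g\|^2 .$$

**Proof.** Let $F$ be the density of $P_0$, let $\psi=F^{1/4}$, and let $\partial_g$ denote the derivative along $g$. Under $P_0$, the score $S=\partial_g\log F$ is a sum of independent centered terms, so $\mathbb ES^4\le c\|g\|^4$. Minkowski's inequality gives $\mathbb E(\partial_gS)^2\le c\|g\|^4$. Where $F>0$,

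$$\partial_g\psi=\tfrac14\psi S,\qquad\partial_g(\psi^2)=\tfrac12\psi^2S,\qquad\partial_g^2(\psi^2)=\psi^2\big(\tfrac14S^2+\tfrac12\partial_gS\big).$$

All three derivatives vanish where $F=0$, because $\psi$ has a minimum there. Hence,

$$\|\partial_g\psi\|_{L^4}+\|\partial_g(\psi^2)\|_{L^2}\le c\|g\|,\qquad\|\partial_g^2(\psi^2)\|_{L^2}\le c\|g\|^2 .$$

Integrating along the shift proves the first claim. For the second, let $\psi_\pm=\psi(\cdot\mp g)$. Pointwise,

$$0\le\Big(\frac{\psi_+^4+\psi_-^4}2\Big)^{1/2}-\frac{\psi_+^2+\psi_-^2}2\le\frac{(\psi_+-\psi_-)^2}2 .$$

The right side has $L^2$ norm at most $2\|\partial_g\psi\|_{L^4}^2$. By Taylor's formula, $\|\frac12(\psi_+^2+\psi_-^2)-\psi^2\|_{L^2}\le\frac12\|\partial_g^2(\psi^2)\|_{L^2}$. Adding the two bounds ends the proof. ∎

The second lemma mixes process and measurement noise without changing their joint law. It plays the role that a small rotation plays for standard Gaussian noise.

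**Lemma 4.** *Let $v\in\mathbb R^n$ and $w\in\mathbb R^p$ be independent and regular, let $d\in\mathbb R^n$ and $b\in\mathbb R^p$ be unit vectors, and let $0<\theta\le1$. There is a function $(\tilde v,\tilde w)$ of $(v,w)$, with the same law as $(v,w)$, such that $\tilde v=v+\beta d$ and*

$$|\beta|\le c\theta,\qquad\mathbb E\beta=0,\qquad\mathbb E[\beta\tilde v]=O(\theta^2),\qquad\mathbb E[\beta\tilde w]=\theta b+O(\theta^2),$$

*uniformly in $d$ and $b$.*

**Proof.** Let $f$ be the joint density. Fix a smooth function $\Phi$ with $\int\Phi=1$ and compact support in $\{f>0\}$. Let $\partial_d$ act on $v$ and $\partial_b$ on $w$, and define the vector field

$$V=\big(-(\partial_b\Phi)\,d,\ (\partial_d\Phi)\,b\big)/f .$$

It has compact support, and its $C^1$ norm is bounded uniformly in $d$ and $b$. Since $\operatorname{div}(fV)=0$, its flow preserves $f$. Let $(\tilde v,\tilde w)$ be the image of $(v,w)$ after time $\theta$.

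Then $\beta=-\theta\,\partial_b\Phi/f+O(\theta^2)$, and $\beta=0$ off the support of $\Phi$. Equality of the laws gives $\mathbb E\beta=0$. Points move by $O(\theta)$, so replacing $(\tilde v,\tilde w)$ by $(v,w)$ changes the last two expectations by $O(\theta^2)$. They now follow from $\int v\,\partial_b\Phi=0$ and $-\int w\,\partial_b\Phi=b$. ∎

**Proof of Theorem 2 (necessity).** Fix a window estimator and a weight. For any sequence $D$, put $g(t)=D(t)-AD(t-1)$. Then $D(t-l)=A^{-l}D(t)-\sum_{k=0}^{l-1}A^{k-l}g(t-k)$, and so

$$H*(CD)=D+K*g \tag{7}$$

for a fixed filter $K_0,\dots,K_{N-1}$. In particular, the attack-free error is the finite moving average $e_0=K*v+H*w$. Without attack, $J_T$ converges in probability to the nominal level $J_0=\mathbb E\|e_0(N)\|_Q^2$.

We work along a subsequence of horizons on which the budget is too small. It suffices to find $\eta>0$ and attacks such that $\mathbb P_a(J_T>J_0+\eta)\to1$, while the law of $y^c$ stays within total variation distance $1/2$ of its attack-free law. Indeed, IDs with vanishing false alarm probability are then silent with probability at least $1/2-o(1)$, which contradicts Definition 2.

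*a)* If $|\mu_T|<n$, there is a unit vector $d$ with $C_iA^\tau d=0$ for all $(i,\tau)\in\mu_T$. Hence, $a(t)=CA^td/T$ is an attack. It delivers the output of a plant in which $v(0)$ is shifted by $d/T$, so $d_{TV}\le c/T$ by Lemma 3. By (7), $\Delta x(t)=e_0(t)+A^td/T$ for $t\ge N$. Since $\|A^td\|\ge c\rho^{-t}$, we have $J_T\to\infty$ in probability.

*b)* Suppose that $|\mu_T|\le\kappa\,T^{(4m-2)/(4m-1)}$ for a constant $\kappa>0$. Split $[0,T)$ into blocks of length $L=\lfloor T^{1/(4m-1)}/(4\kappa)\rfloor$. For large $T$, at least $T/(2L)$ full blocks contain no tag.

We construct an excursion that starts and ends at zero within one block. Choose an eigenvalue $\lambda$ of modulus one and independent vectors $q_1,\dots,q_m$ with $Aq_j=\lambda(q_j+q_{j-1})$, where $q_0=0$. Fix a nonzero smooth function $\chi$ supported in $[1/3,2/3]$, and put

$$\delta_1(k)=L^{m-1/2}\chi(k/L),\qquad\delta_{j+1}(k)=\delta_j(k+1)-\delta_j(k),\qquad D(k)=\lambda^k\sum_{j=1}^m\delta_j(k)\,q_j .$$

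Then $g(k+1)=D(k+1)-AD(k)=\lambda^{k+1}\delta_{m+1}(k)\,q_m$, and $|\delta_{m+1}(k)|\le cL^{-1/2}$. Hence, $\|g\|\le c$ and $\|D\|\ge cL^m$. If $D$ is complex, replace it by its real or imaginary part, whichever has the larger norm. Both bounds remain valid. For large $L$, the sequences $D$, $g$ and $K*g$ are supported in $[0,L)$.

In each block without tags, the attacker injects a translate of $\pm\theta CD$, with independent fair signs. The delivered data are the output of a plant whose process noise is shifted by $\pm\theta g$ in those blocks. By Lemma 3 and subadditivity, $d_{TV}^2\le c\,\theta^4T/L$. Take $\theta=\theta_0(L/T)^{1/4}$, with a constant $\theta_0>0$ so small that $d_{TV}\le1/2$.

The error is $e_0+e_1$, where $e_1=H*a$. Let $J'=T^{-1}\sum_t\|e_1(t)\|_Q^2$. By (7), $J'$ does not depend on the signs, and

$$J'\ge c\,\theta^2L^{2m-1}=c\,\theta_0^2\,(L^{4m-1}/T)^{1/2}\ge c>0 .$$

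The cross term $2T^{-1}\sum_t\langle e_0(t),e_1(t)\rangle_Q$ has zero mean and variance at most $cJ'/T$. Hence, $J_T>J_0+J'/2$ with probability tending to one.

*c)* Let $(H,Q)$ be nondegenerate, and suppose that $|\mu_T|\le(1-\epsilon)\,2hT/\log T$ for some $\epsilon\in(0,1)$.

*Step 1: many times have an almost unobserved direction.* Define $G_t$ by (6) with $\nu=\mu_T$. In this step, use coordinates on $\mathcal X$ in which $\|A_s\|\le1$; this affects only constants. Put

$$\gamma=\frac1{T\log^2T},\qquad\phi(G)=\log\det(I+G/\gamma)\ge0 .$$

Call $t$ *exposed* if $G_t$ has an eigenvalue below $\gamma\log T$. The function $\phi$ has three properties.

- Adding a term $\bar C_i^\top\bar C_i$ increases $\phi$ by at most $\log(1+c/\gamma)=(1+o(1))\log T$.
- Since $A_sA_s^\top\preceq I$, we always have $\phi(A_s^\top G_tA_s)\le\phi(G_t)$.
- If $t$ is not exposed, then $(A_sA_s^\top)^{-1}\preceq(c/\log T)\,G_t/\gamma$, and therefore
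$$\phi(A_s^\top G_tA_s)=\log\det\big((A_sA_s^\top)^{-1}+G_t/\gamma\big)-2h\le\phi(G_t)-2h+c/\log T .$$

Let $T'$ be the number of times in $\{1,\dots,T\}$ that are not exposed. Running (6) from $T$ down to $0$, with $\phi(G_T)\le c\log T$, gives

$$0\le\phi(G_0)\le c\log T+(1+o(1))\,|\mu_T|\log T-(2h-o(1))\,T' .$$

Thus, at least $(\epsilon-o(1))T$ times are exposed. Since $|\mu_T|=o(T)$, we can select a set $\mathcal T\subset[0,T-N-n]$ of at least $\epsilon T/(2n)$ exposed times such that the intervals $[t,t+n)$, $t\in\mathcal T$, are disjoint and contain no tags. For each $t\in\mathcal T$, there is a unit vector $d_t\in\mathcal X$ with

$$\sum_{(i,\tau)\in\mu_T,\ \tau\ge t}(C_iA^{\tau-t}d_t)^2\le\frac c{T\log T}. \tag{8}$$

*Step 2: the attack.* By nondegeneracy, there are a constant $c_0>0$ and lags $0\le j_t<n$ with $\|\Gamma A^{j_t}d_t\|\ge c_0$. Let $b_t$ be the unit vector along $\Gamma A^{j_t}d_t$.

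At time $t\in\mathcal T$, the attacker draws a private sample $w'_t$ from the law of $w$. It applies Lemma 4 to $(v(t),w'_t)$, with $d_t$, $b_t$ and a small constant $\theta$. Denote the result by $(\tilde v(t),\tilde w(t+j_t))$, where $\tilde v(t)=v(t)+\beta_td_t$. All other entries of $\tilde v$ and $\tilde w$ equal those of $v$ and $w$.

The sequences $(\tilde v,\tilde w)$ have the law of $(v,w)$. They drive a simulated plant with state and output

$$\tilde x=x+D,\qquad\tilde y=C\tilde x+\tilde w,\qquad D(k)=\sum_{t\in\mathcal T,\ t\le k}\beta_tA^{k-t}d_t .$$

The attacker delivers $\tilde y_i(k)$ at every sample that is not authenticated. This strategy is causal.

*Step 3: stealthiness.* The process $\tilde y$ has exactly the attack-free law. The difference $r=y^c-\tilde y$ is supported on the tags, where $r_i(\tau)=-C_iD(\tau)$. The $\beta_t$ are independent, centered and bounded, so (8) gives $\mathbb E\|r\|^2\le c/\log T$.

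Condition on all randomness except the vectors $w(\tau)$ at times that carry a tag. Then $r$ is fixed, and $y^c$ is obtained from $\tilde y$ by shifting these vectors by $r$. Lemma 3 gives $d_{TV}\le c\,\mathbb E\|r\|\to0$.

*Step 4: the loss.* By (7),

$$\Delta x=\tilde e+D+H*r,\qquad\tilde e=K*\tilde v+H*\tilde w,$$

and $\tilde e$ has the law of $e_0$. The variable $\beta_t$ is independent of all simulated noise except $\tilde v(t)$ and $\tilde w(t+j_t)$. Hence, by Lemma 4,

$$\sum_{k\ge0}\mathbb E\big\langle\beta_tA^kd_t,\ \tilde e(t+k)\big\rangle_Q=\theta\sum_l(A^{j_t+l}d_t)^\top QH_l\,b_t+O(\theta^2)=\theta\,\|\Gamma A^{j_t}d_t\|+O(\theta^2).$$

Only lags $k<N+n$ contribute, so all contributing times lie before $T$. Fix $\theta$ so small that the right side is at least $c_0\theta/2$. Dropping the nonnegative terms $\|D(k)\|_Q^2$, we obtain

$$\mathbb E\sum_{k<T}\|\tilde e(k)+D(k)\|_Q^2\ge TJ_0+c_0\theta\,|\mathcal T|-c .$$

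The sum on the left is a quadratic form in $O(T)$ independent centered blocks: the triples $(\tilde v(t),\tilde w(t+j_t),\beta_t)$ and the remaining noise vectors. Its matrix has bounded norm, because every $d_t$ lies in the stable subspace. By Lemma 1, its standard deviation is $O(\sqrt T)$. Also, $\|H*r\|\to0$ in probability. Hence, with probability tending to one,

$$J_T>J_0+\frac{c_0\theta\epsilon}{4n}.\qquad∎$$

**Remark 2.** The attacks in a) and b) require no knowledge of the state or the measurements. The attack in c) uses the current state. We do not determine the threshold in c) for an attacker who can only read the measurements.

**Remark 3.** Theorem 2 concerns attacks that remain undetected at the end of the horizon, and places no limit on the alarm delay. In case a), for instance, the decision is made only after time $T$. When prompt alarms are needed, Corollary 2 applies.

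## 5 Case Studies

Consider first a scalar plant with regular noise. For $A=1.1$, one tag is enough. For $A=1$, the number of tags must grow faster than $T^{2/3}$. For $A=0.9$, it is asymptotic to $2\log(10/9)\,T/\log T\approx0.21\,T/\log T$.

Next, consider the vehicle model of [7], which has one position sensor, two velocity sensors, and

$$A=\begin{bmatrix}1&0.01\\0&1\end{bmatrix}.$$

Let only the position $y_1$ be authenticated, once every $L$ steps. If $\tau$ is the first authentication time after $t$, a reference is

$$z_2(t)=\frac{y_1(\tau+L)-y_1(\tau)}{0.01L},\qquad z_1(t)=y_1(\tau)-0.01(\tau-t)\,z_2(t).$$

The pair $(A^L,[1\ \ 0])$ is observable for every $L\ge1$. By Corollaries 1 and 2, the periods $L=10$ and $L=100$ simulated in [7] are both lossless once the statistic (4) is monitored, although the longer period needs a much longer horizon. The period may even grow with $T$. Since $m=2$, Theorem 2 shows that, for regular noise, a budget is sufficient if and only if $M_T/T^{6/7}\to\infty$.

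If drag changes the lower right entry of $A$ to $\alpha\in(0,1)$, the requirement becomes $(2\log(1/\alpha)+o(1))\,T/\log T$. Thus, damping makes lossless protection asymptotically more expensive.

## 6 Conclusion

We studied intermittent authentication for observable linear plants with an invertible state matrix, i.i.d. sub-Gaussian noise of known covariance, and causal attackers. Later authenticated samples allow the controller to measure the true average error of any estimator, even if every other sample is forged. As a result, a vanishing fraction of authenticated data holds the error of undetected attacks asymptotically at the attack-free level. For regular noise, we determined the required number of tags. It is constant, a fractional power of $T$, or of order $T/\log T$, according to the smallest eigenvalue modulus. The corresponding thresholds for nonlinear plants, and for policies that adapt to the received data, remain open.

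## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

[2] C.-Z. Bai, F. Pasqualetti, and V. Gupta. Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs. *Automatica*, 82:251–260, 2017.

[3] J. Batson and L. Royer. Noise2Self: Blind denoising by self-supervision. In *International Conference on Machine Learning*, 2019.

[4] H. Fawzi, P. Tabuada, and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59(6):1454–1467, 2014.

[5] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[6] I. Jovanov and M. Pajic. Relaxing integrity requirements for attack-resilient cyber-physical systems. *IEEE Transactions on Automatic Control*, 64(12):4843–4858, 2019.

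[7] A. Khazraei and M. Pajic. Attack-resilient state estimation with intermittent data authentication. arXiv:2005.08122, 2020.

[8] A. Khazraei and M. Pajic. Resiliency of nonlinear control systems to stealthy sensor attacks. arXiv:2204.03217, 2022.

[9] V. Lesi, I. Jovanov, and M. Pajic. Integrating security in resource-constrained cyber-physical systems. *ACM Transactions on Cyber-Physical Systems*, 2020. arXiv:1811.03538.

[10] Y. Li, L. Shi, and T. Chen. Detection against linear deception attacks on multi-sensor remote state estimation. *IEEE Transactions on Control of Network Systems*, 5(3):846–856, 2018.

[11] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada. Secure state estimation against sensor attacks in the presence of noise. *IEEE Transactions on Control of Network Systems*, 4(1):49–59, 2017.

[12] Y. Mo and B. Sinopoli. False data injection attacks in control systems. In *First Workshop on Secure Control Systems*, 2010.

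[13] M. Pajic, I. Lee, and G. J. Pappas. Attack-resilient state estimation for noisy dynamical systems. *IEEE Transactions on Control of Network Systems*, 4(1):82–92, 2017.

[14] H. Rådström. An embedding theorem for spaces of convex sets. *Proceedings of the American Mathematical Society*, 3:165–169, 1952.

[15] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

[16] B. Satchidanandan and P. R. Kumar. Dynamic watermarking: Active defense of networked cyber-physical systems. *Proceedings of the IEEE*, 105(2):219–240, 2017.

[17] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Transactions on Automatic Control*, 49(7):1056–1068, 2004.

[18] S. Trimpe and R. D'Andrea. Event-based state estimation with variance-based triggering. *IEEE Transactions on Automatic Control*, 59(12):3266–3281, 2014.
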